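# A SHORT PROOF THAT OPTIMAL TREATMENT ASSIGNMENTS ARE NON-RANDOM AND GENERICALLY UNIQUE

Claude

*Autonomous unpublished manuscript*

Kasy (2013, theorem 1) shows that a deterministic treatment assignment minimizes Bayesian risk, that the same is true of conditional minimax risk, and that the minimizer is unique when risk differences are continuously distributed. We derive all three claims from one inequality, for any estimator and loss function. The inequality is classical and appears in Kasy's proof. Our proof of this theorem is more economical, but it does not rest on a new mechanism.

The less elementary step is to pass from continuous covariates to continuously distributed risk differences. For this step we give a short symmetry argument, valid for analytic risk functions, which needs no formula for the risk. We verify its conditions for the prior that Kasy recommends.

JEL Codes: C9

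## 1. INTRODUCTION

An experimenter has baseline covariates for $n$ units and must decide which units to treat. She can compute the assignment from the covariates, or she can let it depend on a lottery as well. The main theorem of Kasy (2013) says that the lottery never lowers her Bayesian or conditional minimax risk, and that in the absence of ties it strictly raises both.

We first prove this theorem in a single pass. Once the lottery has been drawn, the experimenter faces the risk of the assignment that came up. This risk is one entry of a finite list, and she could have picked the smallest entry herself. It makes no difference whether the list was obtained by averaging or by maximizing over the unknown parameter.

We then ask why ties should be rare. The risk of an assignment is unchanged if two units in the same arm exchange covariates. If two different splits of the sample had the same risk function, that function would have the symmetries of both splits. Together these generate all permutations, so it would not matter which units are treated. For analytic risk functions, this is the only way in which different splits can tie with positive probability. Our proof of Kasy's theorem does not depend on this second argument.

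That a Bayesian has no need to randomize is an old observation; see Savage (1954) and Kadane and Seidenfeld (1990). The closest earlier work is Kasy (2013) and its published version, Kasy (2016). Kallus (2018) relates Bayesian designs to kernel measures of imbalance, and remarks that minimizing such a measure generically selects one partition. Cox (2020) gives a general derivative condition for almost sure uniqueness of a minimizer. The case for randomization rests on other criteria, notably those in which the worst case is taken before the lottery is drawn (Kallus, 2018, 2020; Banerjee et al., 2020).

Section 2 contains two examples, and section 3 defines the decision problem. Section 4 proves Kasy's theorem and compares the proof with earlier ones. Section 5 treats continuous covariates, and section 6 concludes.

We write $X=(X_1,\dots,X_n)$ for the covariates, $Y^0,Y^1$ for the vectors of potential outcomes, and $D$ for the realized assignment. Fixed assignment vectors are denoted $a,b$, and assignment rules $\mathbf d$. The *arms* of $a$ are the sets $\{i:a_i=1\}$ and $\{i:a_i=0\}$, with sizes $n_1$ and $n_0$. The vector of ones is $e$, so that $e-a$ exchanges the arms.

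## 2. MOTIVATING EXAMPLES

In both examples $X_i$ is a scalar with a density, and $Y_i^d=\alpha^d+g^d(X_i)+\epsilon_i^d$, with independent mean zero errors of variance $\sigma^2$. The experimenter uses the difference in means to estimate $\alpha^1-\alpha^0+\frac1n\sum_i[g^1(X_i)-g^0(X_i)]$.

Suppose first that one of three units is to be treated, and that $g^0,g^1$ are linear with independent standard normal slopes. Treating unit $j$ gives mean squared error

$$\tfrac32\sigma^2+\tfrac54(X_j-\overline X)^2 .$$

A lottery can only select one of these three numbers. The smallest belongs to the unit nearest the sample mean $\overline X$, which is unique with probability 1.

Suppose next that half of $n=2m$ units are to be treated, that $X_i\in(0,1)$, and that $g^0,g^1$ are independent standard Brownian motions. Label the units so that $X_1<\dots<X_n$, and put $S_j=\sum_{i\le j}(2a_i-1)$. Since $S_n=0$, summation by parts and independence of increments give mean squared error

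$$\frac{4\sigma^2}{n}+\frac{2}{n^2}\sum_{j<n}(X_{j+1}-X_j)\,S_j^2 .$$

For odd $j$ we have $S_j^2\ge1$, so the minimum is attained exactly when $S_j=0$ for every even $j$. All $2^m$ assignments that split adjacent pairs are therefore optimal. (Kallus, 2018, and Bai, 2022, give related optimality properties of matched pairs.) Continuous covariates alone do not exclude ties.

## 3. THE SETUP

The decision problem is that of Kasy (2013).

**Assumption 1 (Setup)** *The triples $(X_i,Y_i^0,Y_i^1)$ are a random sample, and $\theta$ denotes the conditional distribution of potential outcomes given covariates. The randomization device $U$ is independent of the sample and of $\theta$. The prior $P(\theta)$ does not depend on $X$. Treatment is $D=\mathbf d(X,U)\in A$, for a nonempty set $A\subseteq\{0,1\}^n$, and we observe $Y_i=Y_i^{D_i}$. A loss function $L$ is given, as is an estimator $\widehat\beta(Y,X,D)$ of*

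$$\beta=\frac1n\sum_iE[Y_i^1-Y_i^0|X_i,\theta].$$

Kasy takes $A=\{0,1\}^n$; smaller sets allow for budget constraints. Let $\mathscr D$ be the set of measurable rules $\mathbf d$, and $\mathscr D^{det}$ the set of those that ignore $U$. As the estimator is fixed, we omit it from the notation for risk.

**Definition 1 (Risk)** *The risk function is*

$$R(\mathbf d|X,U,\theta)=\int L\Big(\widehat\beta\big((y_i^{D_i})_{i=1}^n,X,D\big),\beta\Big)\,dP(y^0,y^1|X,\theta),\qquad D=\mathbf d(X,U). \tag{1}$$

*Conditional Bayesian risk, conditional minimax risk and Bayesian average risk are*

$$\begin{aligned}
R^B(\mathbf d|X,U)&=\int R(\mathbf d|X,U,\theta)\,dP(\theta),\\
R^{mm}(\mathbf d|X,U)&=\sup_\theta R(\mathbf d|X,U,\theta),\\
R^B(\mathbf d)&=E\big[R^B(\mathbf d|X,U)\big].
\end{aligned}$$

*For either conditional criterion, $r_a(X)$ denotes the risk of the constant rule $\mathbf d\equiv a$.*

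As is implicit in Kasy's statement, these quantities are taken to exist and to be measurable. They may be infinite. We call a random variable *continuously distributed* if it is almost surely real valued and has no atoms.

## 4. OPTIMALITY OF DETERMINISTIC ASSIGNMENTS

The uniqueness claims use the following condition:

$$r_a(X)-r_b(X)\text{ is continuously distributed for all } a\ne b\text{ in }A. \tag{C}$$

**Theorem 1 (Kasy, 2013)** *Under assumption 1:*

1. *Some $\mathbf d^*\in\mathscr D^{det}$ minimizes Bayesian average risk over $\mathscr D$.*
2. *If (C) holds for Bayesian risk, then with probability 1 the vector $\mathbf d^*(X)$ is the unique minimizer of conditional Bayesian risk. If moreover $R^B(\mathbf d^*)$ is finite, every minimizer of Bayesian average risk over $\mathscr D$ equals $\mathbf d^*$ with probability 1.*
3. *Some deterministic rule minimizes $R^{mm}(\mathbf d|X,U)$ over $\mathscr D$ at every $(X,U)$. If (C) holds for minimax risk, then outside one null set of values of $X$, every rule has strictly larger risk wherever it differs from this one.*

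**Proof:** Let $R$ stand for either conditional criterion. Let $\mathbf d^*(X)$ be the lexicographically first minimizer of $r_a(X)$ over $A$, which is measurable because it is determined by finitely many comparisons. The right side of (1) involves $\mathbf d$ and $U$ only through $D$, so every rule satisfies

$$R(\mathbf d|X,U)=r_D(X)\ \ge\ r_{\mathbf d^*(X)}(X)=R(\mathbf d^*|X,U). \tag{2}$$

Equality with $D\neq\mathbf d^*(X)$ places $X$ in one of the finitely many sets $\{r_a=r_b\}$, $a\ne b$, and these are null under (C). This proves all claims about conditional risk. The claims about average risk follow by taking expectations in (2), since equal finite expectations force equality in (2) with probability 1. □

**Remark:** The finiteness in claim 2 is tacit in the original statement, and it is necessary. Let $n=1$, let $X$ be uniform on $(0,1)$, and let all outcomes be zero. With squared loss and $\widehat\beta=\sqrt{(1+D)/X}$, we have $r_1-r_0=1/X$, so (C) holds. Yet every rule has infinite average risk.

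**Remark:** The equalities in (2) hold for any criterion computed from $X$ and the function $\theta\mapsto R(\mathbf d|X,U,\theta)$. The conditional claims therefore extend, with the same proof, to conditional minimax regret and to the worst case over a set of priors.

### 4.1. Comparison with earlier proofs

Kasy (2013) argues in three stages. He obtains claim 1 from the Bayesian case of (2). He obtains claim 2 by bounding the probability of a tie and returning to that inequality. He then treats claim 3 separately, by reference to a risk maximizing $\theta$. The pointwise minimizer and the finite union of ties in our proof are taken from his. We remove the third stage, and with it the reference to a maximizer, which need not exist. We also supply the tie-breaking rule and the passage from conditional to average uniqueness.

The other standard argument writes the risk of a randomized rule as an average of the risks of the rules $\mathbf d(\cdot,u)$ (cf. Kasy, 2016). This shows that randomization cannot help. To reach theorem 1 one must still construct an optimal deterministic rule and prove that it is unique. Inequality (2) does both, which makes the averaging step redundant.

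We know of no shorter complete proof, but the margin over the original is small, and there is little left to remove. Take zero outcomes, squared loss and $\widehat\beta=\sqrt{\rho_D(X)}$. Then $r_a=\rho_a$ under both criteria, for *any* measurable functions $\rho_a\ge0$. Theorem 1 thus includes the problem of selecting the least of finitely many arbitrary nonnegative random variables, and the proof above does nothing more than that. The statistical substance lies in condition (C).

## 5. UNIQUENESS WITH CONTINUOUS COVARIATES

Kasy (2013, theorem 3) approaches condition (C) through a matrix formula for the risk. He identifies two sources of ties, namely exchanging the arms and exchanging units with identical covariates, but does not prove that there are no others. We show when this is so. A permutation $\pi$ acts on $a$ and on $x=(x_1,\dots,x_n)$ by relabeling the units.

**Assumption 2 (Continuous covariates)** *$X_i$ has a Lebesgue density on a connected open set $\mathcal X\subseteq\mathbb R^k$.*

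**Assumption 3 (Analytic and anonymous risk)** *The set $A$ is closed under permutations. Each $r_a$ is real analytic on $\mathcal X^n$, and $r_{\pi a}(\pi x)=r_a(x)$ for all $\pi$ and $x$.*

We say that *covariates are irrelevant for $a$* if $r_{\pi a}\equiv r_a$ for all $\pi$. In that case all assignments with the same number of treated units as $a$ are equally good in every sample.

We use one standard result, a familiar tool in genericity arguments: a real analytic function on a connected open subset of Euclidean space either vanishes identically or has a zero set of Lebesgue measure zero (Mityagin, 2020).

**Theorem 2 (Ties and symmetry)** *Let assumptions 1 through 3 hold, and let $a,b\in A$ with $b\notin\{a,e-a\}$. Then $r_a(X)-r_b(X)$ is continuously distributed, unless covariates are irrelevant for both $a$ and $b$.*

**Proof:** Suppose the difference has an atom at $c$. Then $r_a-r_b-c$ vanishes on a set of positive Lebesgue measure, and hence on all of $\mathcal X^n$. So $r_a$ and $r_b$ are invariant under the same group $G$ of permutations of their arguments.

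Write $i\sim j$ if $i=j$ or the transposition $(i\,j)$ lies in $G$. This is an equivalence relation, because $(i\,l)=(i\,j)(j\,l)(i\,j)$ for distinct $i,j,l$. By anonymity, $i\sim j$ whenever $a_i=a_j$ or $b_i=b_j$. If there were more than one class, the classes would be the two arms of $a$ and also the two arms of $b$, contrary to $b\notin\{a,e-a\}$.

Hence $G$ contains every transposition, and so every permutation. It follows that $r_{\pi a}(x)=r_a(\pi^{-1}x)=r_a(x)$, and likewise for $b$. □

To exclude ties between $a$ and all other splits, it is now enough to find one sample in which one rearrangement of $a$ changes the risk. That sample need not be typical.

### The recommended prior

**Assumption 4 (Prior moments)** *Loss is squared error, $A$ consists of the nonconstant vectors, and*

$$Y_i^d=\alpha^d+g^d(X_i)+\epsilon_i^d,\qquad E[Y_i^d|X_i,\theta]=\alpha^d+g^d(X_i).$$

*The processes $g^0,g^1$ are uncorrelated and have mean zero. They share a covariance kernel $K$ that is real analytic and nonconstant on $\mathcal X\times\mathcal X$. Given $X$, the errors have mean zero and variance $\sigma^2>0$, and are uncorrelated across units and with $g^0,g^1$.*

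Consider estimators $\widehat\beta=(v^1-v^0)'Y$, where the weights $v^d$ vanish outside arm $d$ and sum to 1. The intercepts cancel from $\widehat\beta-\beta$, so the risk is $q(v^1)+q(v^0)$, where

$$q(v)=(v-e/n)'\,\mathbf K\,(v-e/n)+\sigma^2v'v,\qquad \mathbf K_{ij}=K(x_i,x_j).$$

Uniform weights give the *difference in means*. The *best linear estimator* uses the weights that minimize $q$. On an arm $S$, the first order condition gives these as

$$v_S=V^{-1}(\kappa+\lambda e),\qquad \lambda=\frac{1-e'V^{-1}\kappa}{e'V^{-1}e}, \tag{3}$$

where $V=\mathbf K_{SS}+\sigma^2I$ and $\kappa=(\mathbf Ke/n)_S$. For $K(s,t)=\exp(-\|s-t\|^2/2)$, this is the estimator recommended by Kasy (2013, equation 23), with the scaling of covariates fixed in advance.

**Theorem 3 (Unique optimal split)** *Let assumptions 1, 2 and 4 hold, with $n\ge3$. For either estimator, $r_a(X)-r_b(X)$ is continuously distributed whenever $b\notin\{a,e-a\}$. With probability 1 there are exactly two optimal assignments, and they differ by an exchange of arms.*

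**Proof:** The matrix $V$ is positive definite, so the weights (3) are analytic in $x$. Neither estimator depends on the labeling of units. Assumption 3 therefore holds, and by theorem 2 it suffices for the first claim to show that covariates are relevant for each $a\in A$.

As $K$ is nonconstant, there are $s,t\in\mathcal X$ with $\delta=\operatorname{Var}(g^d(s)-g^d(t))>0$. Take the sample in which $a$ is perfectly confounded: $x_i=s$ if $a_i=1$, and $x_i=t$ otherwise. For weights summing to 1,

$$q(v)=\delta\,(a'v-n_1/n)^2+\sigma^2v'v .$$

Put $h=1/n_1+1/n_0$ and $B=\delta(n_0^2+n_1^2)/n^2$. Under assignment $a$, all admissible weights have $a'v^1=1$ and $a'v^0=0$. Uniform weights are then optimal, and both estimators have

$$r_a(x)=B+\sigma^2h .$$

Now let $\pi$ exchange one treated unit with one control. Under $\pi a$, uniform weights have $a'v^1=1-1/n_1$ and $a'v^0=1/n_0$. Each term $a'v^d-n_1/n$ is thereby multiplied by $1-h$. The best weights do at least as well, so both estimators have

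$$r_{\pi a}(x)\le(1-h)^2B+\sigma^2h<r_a(x).$$

The last inequality holds because $0<h\le3/2$ when $n\ge3$. This proves the first claim.

Condition (C) now holds on $\{a\in A:a_1=1\}$, so by theorem 1 the minimizer on this set is unique with probability 1. The second claim follows from $r_a=r_{e-a}$. □

**Remark:** The Brownian example of section 2 shows that analyticity cannot simply be dropped from theorem 2.

**Remark:** Theorem 3 requires jointly continuous covariates and weights summing to 1. It is narrower than the uniqueness clause of Kasy (2013, theorem 3), which allows general priors and asks for only one continuous component. In that generality some further hypothesis is needed. Let the covariate be $(s,z)$, with $s$ continuous and $z$ binary. Give the two conditional mean functions independent mean zero priors with kernel $\mathbf 1(z=z')\exp(-(s-s')^2/2)$, and let errors be homoskedastic. The risk of the best linear predictor is then a sum over the two strata, and each summand is unchanged when the arms are exchanged within its stratum. Whenever both strata occur, exchanging the arms in the stratum without unit 1 yields a second minimizer with the same $D_1$. This does not affect theorem 1, which assumes (C).

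## 6. CONCLUSION

The three claims of Kasy's theorem follow together from inequality (2) and its case of equality. Whether the optimum is unique in a given model is a separate question. When covariates have a density and risk is analytic and anonymous, two different splits tie with positive probability only if covariates are irrelevant for both. For Kasy's recommended prior, a single perfectly confounded sample rules this out. The only randomization that then remains optimal is over which of the two groups receives the treatment.
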